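# How uneven must a mesh be to keep the total variation prior from becoming Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation prior is considered for piecewise constant functions on the unit cube of $\mathbb R^d$, extended by zero. The mesh arises from a grid of spacing $h$ by dividing pixels into boxes with sides at least $h/R$. Limits as $h\to0$ are tested against continuous functions. For any choice of regularization parameters, every limit is shown to be Gaussian if $d=1$, if $d=2$ and $R=o(\log(1/h))$, or if $d\ge3$ and $R=o(h^{-(d^2-4)/(2d^2)})$. Both rates are sharp: if $R$ may exceed them by a factor tending to infinity, suitable meshes with $h=2^{-n}$ give non-Gaussian limits. In the plane such meshes produce every limit of weighted total variation priors, including the total variation prior of any fixed coarse grid. On all meshes, convergence of the priors forces the MAP estimates for a fixed finite measurement to tend to zero.

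## 1. Introduction

Suppose that an unknown function $u$ on $D=(0,1)^d$ is observed through

$$m=Au+\varepsilon,\qquad (Au)_j=\langle A_j,u\rangle=\int_DA_ju\,dx,\quad j=1,\dots,N, \tag{1.1}$$

where $A_j\in C(\overline D)$ and $\varepsilon$ is a standard Gaussian vector. In Bayesian inversion with the total variation (TV) prior one chooses a finite-dimensional space $Y_n$ and a parameter $\alpha_n>0$. The posterior density on $Y_n$ is then

$$\pi_n(u\,|\,m)\sim\exp\Big(-\tfrac12|Au-m|^2-\alpha_n\,\mathrm{TV}(u)\Big). \tag{1.2}$$

Its maximizers are the maximum a posteriori (MAP) estimates, and its mean is the conditional mean (CM) estimate.

Lassas and Siltanen [11] studied (1.2) on uniform grids of an interval. They found that the scaling which makes the priors converge leads to a Brownian bridge, while the MAP estimates tend to zero. This has motivated replacements such as Besov priors [10] and Cauchy difference priors [12]. On $\mathbb Z^d$, Gaussian scaling limits of gradient fields are known for uniformly convex potentials [13], for certain Gaussian mixtures [3], and for further non-convex potentials [6]. All these Gaussian limits concern a uniform lattice.

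However, [11] regards the space $Y_n$ as part of the modelling, and TV minimization is also carried out on locally refined meshes [1, 9]. We therefore ask whether the Gaussian limit is caused by total variation or by the uniformity of the grid. If it is the grid, how much non-uniformity is needed to escape it?

We use piecewise constant functions on boxes whose sides lie between $h/R$ and $h$, as specified in Definition 2.1. Put

$$\rho_2(h)=\log\frac1h,\qquad \rho_d(h)=h^{-(d^2-4)/(2d^2)}\quad(d\ge3). \tag{1.3}$$

For example, $\rho_3(h)=h^{-5/18}$. With convergence tested against continuous functions, Theorems 4.1 and 5.1 give the following answer.

(i) If $d=1$, or if $R/\rho_d(h)\to0$, then every limit of TV priors as $h\to0$ is Gaussian. No periodicity or other regularity of the meshes is assumed.

(ii) If $d=2$, $h=2^{-n}$ and $R/\rho_2(h)\to\infty$, however slowly, then suitable meshes produce any limit that can be obtained with arbitrary meshes and arbitrary positive weights on the jumps. In particular, the TV prior of a fixed coarse grid is itself a limit.

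(iii) If $d\ge3$, $h=2^{-n}$ and $R/\rho_d(h)\to\infty$, then suitable meshes produce a point mass with Laplace distributed amplitude. The conclusion of (ii) holds if $Rh^{(d-2)/d}\to\infty$.

Thus in the plane one logarithm separates meshes that give only Gaussian limits from meshes that give all possible limits.

The guiding picture is that a region with cells of side $\ell$ acts as a medium of conductivity $\alpha^2\ell^d$. A non-Gaussian limit requires a single interface to carry a fixed share of the electrical energy.

Several tools come from earlier work. Gaussian mixtures with random conductances are used in [3, 5]. Log-concavity of the logarithmic mixing variables appears in [14], and our use of the Bochner formula follows [2, 8]. The planar estimate adapts the Courant–Lebesgue argument, and its dependence on the square root of the contrast is familiar from [15]. Statement (ii) is in the spirit of the closure theorem for diffusion functionals in [7].

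Section 2 contains the definitions and section 3 three lemmas valid on all meshes. Gaussian limits are treated in section 4 and non-Gaussian limits in section 5. Section 6 gives the consequences for MAP and CM estimates.

We write i.d. and i.p. for *in distribution* and *in probability*. Constants $C$ do not depend on the discretization level $n$, which is often suppressed, and $\asymp$ denotes equality up to such constants.

## 2. Total variation distributions on non-uniform meshes

**Definition 2.1 (Meshes and the spaces $Y_\tau$)** *Let $1/h$ be a positive integer and $R\ge1$. Divide $D$ into cubes of side $h$, called pixels. An $(h,R)$-mesh $\tau$ is obtained by dividing each pixel into axis-parallel boxes, called cells, all of whose sides are at least $\delta=h/R$. The space $Y_\tau$ consists of the functions on $\mathbb R^d$ that are constant on each cell and vanish outside $D$.*

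Every quadtree or octree is such a mesh, with $R$ the ratio of its largest and smallest side lengths.

An *interface* $e$ is a $(d-1)$-dimensional common boundary of two cells, or a face of a cell lying on $\partial D$. We denote its area by $|e|$, with $|e|=1$ if $d=1$. The jump of $u$ across $e$, in a fixed direction, is $\nabla_eu$. Then

$$\mathrm{TV}(u)=|Du|(\mathbb R^d)=\sum_e|e|\,|\nabla_eu|,\qquad u\in Y_\tau .$$

A cube of side $\delta$ meets at most $3^d$ cells, since each of them occupies volume at least $\delta^d$ in the concentric cube of side $3\delta$. Hence

$$\text{a cube }B\text{ of side at least }\delta\text{ meets at most }C|B|\delta^{-d}\text{ interfaces.} \tag{2.1}$$

**Definition 2.2 (TV distribution)** *Given weights $w_e>0$, the weighted TV distribution on $Y_\tau$ has density proportional to $e^{-V(u)}$, where $V(u)=\sum_ew_e|\nabla_eu|$. The choice $w_e=\alpha|e|$ gives the TV distribution with parameter $\alpha$.*

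For $d=1$ and $R=1$ the vector of cell values has the TV distribution of [11].

**Definition 2.3 (Convergence)** *Let $v$ be a linear map from $C(\overline D)$ to real random variables. We write $u_n\to v$ if $\langle f,u_n\rangle\to v(f)$ i.d. for every $f\in C(\overline D)$. We call $v$ Gaussian if every $v(f)$ is Gaussian, possibly degenerate.*

By Prékopa's theorem [16], marginals of log-concave functions are log-concave. Thus $\langle f,u_n\rangle$ is symmetric and log-concave under any weighted TV distribution. A tight family of such variables has bounded moments of every order, by Borell's lemma [4].

For TV distributions we use the notation

$$\sigma_+=\alpha^2h^d,\qquad\sigma_-=\alpha^2\delta^d=\sigma_+R^{-d},\qquad w_*=\alpha h^{d-1}.$$

## 3. Mixtures and shifts

### 3.1. Random conductances

Let $u$ have a weighted TV distribution. The identity

$$e^{-w|x|}=\frac1{\sqrt{2\pi}}\int_0^\infty s^{-1/2}\exp\Big(-\frac{w^2x^2}{2s}-\frac s2\Big)ds$$

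introduces a random variable $s_e>0$ for each interface. Given $s=(s_e)$, the function $u$ is Gaussian with density proportional to $e^{-\mathcal E(u)/2}$, where

$$\mathcal E(u)=\sum_ec_e(\nabla_eu)^2,\qquad c_e=w_e^2/s_e .$$

Let $L$ be the matrix of $\mathcal E$ in the cell values. The variables $t_e=\log s_e$ have joint density proportional to $e^{-U}$, with

$$U(t)=\tfrac12\sum_e(s_e-t_e)+\tfrac12\log\det L .$$

We write $\partial_e=\partial/\partial t_e$. For a set $\Gamma$ of interfaces, put $w(\Gamma)=\sum_{e\in\Gamma}w_e$ and $c(\Gamma)=\sum_{e\in\Gamma}c_e$. A subscript $\Gamma$ on $P$, $\mathbb E$ or $\operatorname{Var}$ means conditioning on all $s_g$ with $g\notin\Gamma$.

**Lemma 3.1** *(i) Under $P_\Gamma$, the family $(s_e)_{e\in\Gamma}$ stochastically dominates independent $\chi^2_1$ variables and is dominated by independent $\chi_2^2$ variables. Moreover,*

$$P_\Gamma\big(c(\Gamma)>M^2w(\Gamma)^2\big)\le1/M,\qquad M>0. \tag{3.1}$$

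*(ii) Every smooth square integrable function $F(t)$ satisfies*

$$\operatorname{Var}_\Gamma F\le16\,\mathbb E_\Gamma\sum_{e\in\Gamma}\frac{(\partial_eF)^2}{1+s_e}. \tag{3.2}$$

*(iii) Every linear functional $l$ on $Y_\tau$ satisfies*

$$\mathbb E\,l(u)^2\le2\sup\Big\{l(\phi)^2:\ \sum_ew_e^2(\nabla_e\phi)^2\le1\Big\}. \tag{3.3}$$

**Proof.** By the matrix-tree theorem, $\det L$ is a polynomial in the $c_e$ with non-negative coefficients and degree at most one in each variable. Given the other variables, $s_e$ therefore has density proportional to $e^{-s/2}(as+b)^{-1/2}$ with $a,b\ge0$. Its ratio to the $\chi_1^2$ density is non-decreasing, and its ratio to the $\chi^2_2$ density is non-increasing. Coupling the variables one at a time gives both dominations.

If $Z,Z_e$ are independent standard Gaussian variables, then $\sum_\Gamma w_e^2/Z_e^2$ has the law of $w(\Gamma)^2/Z^2$, since $Z^{-2}$ is stable of index $1/2$. This gives (3.1).

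The same polynomial representation shows that $\log\det L$ is convex in $t$ and non-increasing in each $t_e$. Thus

$$D^2U\ge\operatorname{diag}(s_e/2),\qquad\partial_eU\le(s_e-1)/2 .$$

Fix the variables outside $\Gamma$ and let $g\in C_c^\infty(\mathbb R^\Gamma)$. Expanding $\mathbb E_\Gamma(\partial_eg+g/4)^2\ge0$ and integrating by parts yields

$$\mathbb E_\Gamma(\partial_eg)^2\ge\mathbb E_\Gamma\big[(\tfrac1{16}-\tfrac18s_e)g^2\big].$$

Apply this with $\partial_eg$ in place of $g$. For $\mathcal L=\Delta-\nabla U\cdot\nabla$ on $\mathbb R^\Gamma$, the Bochner formula gives

$$\mathbb E_\Gamma(\mathcal Lg)^2=\mathbb E_\Gamma\big[\|D^2g\|_{HS}^2+D^2U(\nabla g,\nabla g)\big]\ge\frac1{16}\mathbb E_\Gamma\sum_{e\in\Gamma}(1+s_e)(\partial_eg)^2 .$$

Since $\mathbb E_\Gamma[F\mathcal Lg]=-\mathbb E_\Gamma[\nabla F\cdot\nabla g]$, the square of this quantity is at most $\mathbb E_\Gamma(\mathcal Lg)^2$ times the right side of (3.2). For a smooth positive log-concave density, the functions $\mathcal Lg$ are dense among the $L^2$ functions of mean zero [8, Lemma 3]. This proves (ii).

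For (iii), write $l=\sum b_ew_e\nabla_e$ with $\sum b_e^2$ equal to the supremum in (3.3). The conditional variance of $l(u)$ is $\sup_\phi l(\phi)^2/\mathcal E(\phi)\le\sum b_e^2s_e$, and $\mathbb Es_e\le2$. **Q.E.D.**

### 3.2. The cost of a shift

For real numbers $b=(b_e)$ put

$$Z_b=\sum_ew_e\big(|\nabla_eu+b_e|-|\nabla_eu|\big).$$

**Lemma 3.2** *There are numbers $\kappa_e\ge0$ such that, for every $b$ and every union $S$ of cells,*

$$\mathbb E\big[e^{-Z_b}-1+Z_b\big]\le\mathbb EZ_b\le\sum_e\kappa_eb_e^2,\qquad\sum_{e\subset\partial S}\kappa_e\le\tfrac12w(\partial S)^2. \tag{3.4}$$

*In particular, along any sequence with $\sum\kappa_eb_e^2\to0$ we have $Z_b\to0$ i.p.*

**Proof.** The function $b\mapsto\mathbb Ee^{-Z_b}$ is even and log-concave, so it is at most its value $1$ at the origin.

The density $p_e$ of $\nabla_eu$ is even, continuous and maximal at zero. Put $\kappa_e=w_ep_e(0)$. By symmetry,

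$$\mathbb EZ_b=\sum_ew_e\,\mathbb E\big(|b_e|-|\nabla_eu|\big)_+\le\sum_e\kappa_eb_e^2,$$

with asymptotic equality as $b\to0$.

For $b_e=z\nabla_e1_S$, a change of variables gives $\mathbb Ee^{-Z_b}=1$. Also $|Z_b|\le|z|w(\partial S)$. Hence $\mathbb EZ_b=\mathbb E[e^{-Z_b}-1+Z_b]\le(\frac12+o(1))z^2w(\partial S)^2$ as $z\to0$. This proves the last inequality in (3.4). **Q.E.D.**

**Lemma 3.3** *Let $u_n$ have TV distributions on $(h_n,R_n)$-meshes with $h_n\to0$. If the variables $\langle1,u_n\rangle$ are tight, then $\liminf\alpha_n^2h_n^d>0$.*

**Proof.** On each pixel, let $\phi$ equal the distance from the centre of the pixel to $\partial D$. Then $\langle1,\phi\rangle$ has a positive limit, and all jumps of $\phi$ are at most $h$. The relative entropy of the law of $u$ with respect to that of $u-z\phi$ is $\mathbb EZ_{z\nabla\phi}$. By (3.4), applied to each pixel, it is at most $2d^2z^2\sigma_+$.

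If $\sigma_+\to0$ along a subsequence, Pinsker's inequality shows that any limit law of $\langle1,u_n\rangle$ along it is invariant under all translations. This is impossible. **Q.E.D.**

## 4. Convergence to Gaussian limits

**Theorem 4.1** *Let $u_n$ have the TV distribution with parameter $\alpha_n>0$ on an $(h_n,R_n)$-mesh, where $h_n\to0$. Assume that $d=1$, or that $d\ge2$ and $R_n/\rho_d(h_n)\to0$. If $u_n\to v$, then $v$ is Gaussian.*

The proof occupies this section. By Lemma 3.3 we may assume that $\sigma_+\ge C^{-1}$ and $\alpha\ge1$.

### 4.1. Reduction to the energy of one interface

Let $Q(f)$ be the variance of $\langle f,u\rangle$ given $s$. The characteristic function of $\langle f,u\rangle$ is $z\mapsto\mathbb Ee^{-z^2Q(f)/2}$. It therefore suffices to show that $Q(f)$ differs from a bounded deterministic sequence by a term tending to zero i.p. Since

$$Q(f)=2Q(f_+)+2Q(f_-)-Q(|f|),$$

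we may assume that $0\le f\le1$. We write $Q=Q(f)$ and note that $\mathbb EQ=\mathbb E\langle f,u\rangle^2\le C$.

Define the potential $\psi\in Y_\tau$ by $\mathcal E(\psi,\phi)=\langle f,\phi\rangle$ for all $\phi\in Y_\tau$. The entries of $L^{-1}$ are non-negative by the maximum principle, so $\psi\ge0$. The current and the energy of an interface are

$$i_e=c_e|\nabla_e\psi|,\qquad q_e=c_e(\nabla_e\psi)^2 .$$

We have $Q=\sum q_e$ and $\partial_eQ=q_e$. Thus (3.2) gives

$$\operatorname{Var}\log(1+Q)\le16\,\mathbb E\min(1,\max_eq_e),$$

and it is enough to prove that

$$\max_eq_e\to0\qquad\text{i.p.} \tag{4.1}$$

Direct each current from higher to lower potential. The resulting flow has no cycles, and its net outflow from a cell $K$ is $\int_Kf$. It consequently has a decomposition

$$i_e=\sum_{\gamma\ni e}\lambda_\gamma,\qquad\lambda_\gamma>0. \tag{4.2}$$

Here each $\gamma$ is a path from a cell to the exterior of $D$ along which $\psi$ decreases. The paths starting in $K$ have total weight $\int_Kf$. In particular $i_e\le1$.

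**The case $d=1$.** Here $q_e=s_ei_e^2/\alpha^2\le s_e/\alpha^2$. By (3.2) and Lemma 3.3,

$$\operatorname{Var}Q\le16\alpha^{-2}\,\mathbb EQ\to0 .$$

This proves the theorem for $d=1$.

**A bound for the variation when $d\ge2$.** Let $\lambda=\delta\log(1/\delta)$, and cover $\overline D$ by a grid of cubes of side $\lambda$. By (2.1), each of them meets at most $k=C\log^d(1/\delta)$ interfaces. By Lemma 3.1(i), the sum of the corresponding $s_e$ exceeds $8k$ with probability at most $2^ke^{-2k}$. So there is an event $\Omega_n$, with $P(\Omega_n)\to1$, on which every cube $B$ of side at least $\lambda$ satisfies $\sum_{e\cap B\ne\emptyset}s_e\le C|B|\delta^{-d}$.

For $\phi\in Y_\tau$, let $\mu_\phi$ be the measure that spreads the mass $c_e(\nabla_e\phi)^2$ uniformly over each $e$. Since $|e|=\alpha^{-1}\sqrt{s_ec_e}$, the Cauchy–Schwarz inequality gives on $\Omega_n$

$$|D\phi|(S)^2\le C\sigma_-^{-1}|B|\,\mu_\phi(S) \tag{4.3}$$

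for all $\phi$, all such cubes $B$ and all Borel sets $S\subset B$.

### 4.2. The case $d=2$

Call a pixel face *bad* if its interfaces have total conductance greater than $2^{16}\sigma_+$, and *good* otherwise. By (3.1) and successive conditioning, $k$ given faces are all bad with probability at most $2^{-8k}$.

There are at most $h^{-2}4^k$ self-avoiding paths of pixels with $k$ steps. Each crosses more than $k/2$ bad faces with probability at most $2^k2^{-4k}$. We may thus include the following property in $\Omega_n$:

$$\text{every self-avoiding pixel path with }k\ge h^{-1/4}\text{ steps crosses at least }k/2\text{ good faces.} \tag{4.4}$$

The rest of the argument is deterministic on $\Omega_n$. Fix an interface $e$ and a point $x\in e$. Let $B_r$ be the square with centre $x$ and side $2r$.

**Removal of nearby sources.** Write $f=f'+f''$, where $f''$ is the restriction of $f$ to $B_{h^{1/4}}$. We mark the associated potentials, currents and energies by the same primes. The Sobolev inequality for BV functions and (4.3) give

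$$Q''\le\|f''\|_2\|\psi''\|_2\le Ch^{1/4}|D\psi''|(\mathbb R^2)\le Ch^{1/4}(Q''/\sigma_-)^{1/2}.$$

Hence $Q''\le Ch^{1/2}R^2$. Also $Q'\le Q$ and $q_e\le2q_e'+2Q''$. It remains to estimate $q_e'$, and we may assume that $i'_e>0$.

Consider the annuli $B_{3r/2}\setminus B_r$ with $r=2^jh^{1/2}\le h^{1/4}/2$ and $j\ge0$. There are at least $C^{-1}\log(1/h)$ of them, and no interface comes within distance $2h$ of two of them. So for one annulus $S=B_{3r/2}\setminus B_r$, the sum $E_S$ of the energies $q'_g$ of the interfaces within distance $2h$ of $S$ satisfies

$$E_S\le CQ/\log(1/h). \tag{4.5}$$

**The potential difference.** Take a path through $e$ in the decomposition (4.2) for $f'$. It starts outside $B_{3r/2}$. Its part before $e$ crosses $S$, and there $\psi'$ is at least its upper value at $e$. Its part after $e$, continued through the exterior of $D$, joins $x$ to infinity, and there $\psi'$ is at most its lower value at $e$.

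Thus for almost every $y\in(r,3r/2)$, the variation of $\psi'$ along $\partial B_y$ is at least $|\nabla_e\psi'|$. Integration in $y$ gives $\frac r2|\nabla_e\psi'|\le|D\psi'|(S)$. By (4.3),

$$|\nabla_e\psi'|^2\le CE_S/\sigma_- . \tag{4.6}$$

**The current.** Let $G$ be the set of interfaces on good faces of the pixels meeting $\overline S$. Then $c(G)\le C(r/h)^2\sigma_+$.

Every path through $e$ crosses $S$ before it reaches $e$. List the pixels visited during a crossing and erase loops. This leaves a self-avoiding path with at least $r/(4h)$ steps. By (4.4), the original path uses at least $r/(8h)$ interfaces of $G$. Now (4.2) gives

$$\frac r{8h}\,i_e'\le\sum_{g\in G}i_g'\le\big(c(G)E_S\big)^{1/2},\qquad\text{so that}\qquad(i'_e)^2\le C\sigma_+E_S. \tag{4.7}$$

Since $q_e'=i_e'|\nabla_e\psi'|$ and $\sigma_+/\sigma_-=R^2$, we conclude from (4.5)–(4.7) that on $\Omega_n$

$$\max_eq_e\le C\,\frac{R}{\log(1/h)}\,Q+Ch^{1/2}R^2 .$$

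This proves (4.1).

### 4.3. The case $d\ge3$

**Large currents carry little energy.** Fix $Q_0>0$ and an integer $J\ge1$. We claim that there is $M$, independent of $n$, such that

$$\mathbb E\Big[1_{\{Q\le Q_0\}}\sum_eq_e1_{\{i_e>Mw_*\}}\Big]\le\frac{34}J\,\mathbb EQ. \tag{4.8}$$

For each $e$, choose a closed pixel containing it. For $1\le k\le J$, let $S_k$ be the intersection of $D$ with the concentric cube of side $(2k+1)h$. Let $\Gamma_k=\Gamma_k(e)$ consist of the interfaces between $S_k$ and $D\setminus S_k$. These sets are disjoint and do not contain $e$.

A path through $e$ either starts in $S_k$ or crosses $\Gamma_k$. Hence

$$i_e\le|S_k|+\big(Q\,c(\Gamma_k)\big)^{1/2}.$$

We have $|S_k|\le(2J+1)^dw_*$ and $w(\Gamma_k)\le2d(2J+1)^{d-1}w_*$. So for $M$ large enough, the conditions $Q\le Q_0$ and $i_e>Mw_*$ imply all of the events

$$H_k=\{c(\Gamma_k)>J^2w(\Gamma_k)^2\},\qquad1\le k\le J .$$

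Put $\varphi_e=\sqrt{c_e}\,\nabla_e\psi$, so that $q_e=\varphi_e^2$. Split $\varphi_e$ into its conditional mean and its fluctuation. Then (3.1) and (3.2) give

$$\mathbb E[q_e1_{H_k}]\le32\,\mathbb E\sum_{g\in\Gamma_k}(\partial_g\varphi_e)^2+\frac2J\,\mathbb Eq_e. \tag{4.9}$$

Regard $\nabla_e$ as a row vector. Differentiating the equation for $\psi$ shows that, for $g\ne e$,

$$\partial_g\varphi_e=\Pi_{eg}\varphi_g,\qquad\Pi_{eg}=\sqrt{c_ec_g}\;\nabla_eL^{-1}\nabla_g^T .$$

The matrix $\Pi$ is an orthogonal projection, so $\sum_e\Pi_{eg}^2\le1$. Thus $\sum_e\sum_{g\ne e}(\partial_g\varphi_e)^2\le Q$. Averaging (4.9) over $k$ and summing over $e$ proves (4.8).

**Truncation of the potential.** We work on $\Omega_n$. Let $B(x)$ be the open cube with centre $x$ and side $\lambda$, and put $g(x)=\lambda^{-d}|D\psi|(B(x))$. By (4.3) and Fubini's theorem, $\int g^2\le CQ/\sigma_-$.

Let $\psi_\lambda$ be the convolution of $\psi$ with a standard mollifier supported in $B(0)$. Then $|\nabla\psi_\lambda|\le Cg$, and the Sobolev inequality gives

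$$\|\psi_\lambda\|_{2d/(d-2)}^2\le CQ/\sigma_- .$$

Almost every $x\in D$ lies in a cube of side $\delta$, contained in $B(x)$, on which $\psi$ is constant. The Poincaré inequality for BV functions on $B(x)$ therefore gives

$$|\psi(x)-\psi_\lambda(x)|\le C\delta^{-d}\lambda^{d+1}g(x).$$

Choose $T=M_1\sigma_-^{-d/(d+2)}$ with $M_1\ge1$. Using $\sigma_-\ge\delta^d$, we obtain

$$\begin{aligned}\int(\psi-2T)_+&\le T^{-\frac{d+2}{d-2}}\int\psi_\lambda^{\frac{2d}{d-2}}+T^{-1}\int_D(\psi-\psi_\lambda)^2\\&\le CM_1^{-\frac{d+2}{d-2}}Q^{\frac d{d-2}}+CQ\,\delta^{\frac4{d+2}}\log^{2d+2}(1/\delta).\end{aligned} \tag{4.10}$$

All terms of $\mathcal E(\psi,(\psi-2T)_+)$ are non-negative, and their sum is $\langle f,(\psi-2T)_+\rangle$. Hence

$$q_e\le2Ti_e+\int(\psi-2T)_+ . \tag{4.11}$$

**Conclusion.** The exponent in (1.3) comes from the identity

$$Tw_*=M_1\,\sigma_+^{-\frac{d-2}{2d+4}}\Big(\frac R{\rho_d(h)}\Big)^{\frac{d^2}{d+2}},$$

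whose right side tends to zero. On $\Omega_n\cap\{Q\le Q_0\}$, apply (4.10) and (4.11) to the interfaces with $i_e\le Mw_*$. Apply (4.8) and Markov's inequality to the others. Let $n\to\infty$, then $M_1,J\to\infty$, and finally $Q_0\to\infty$. This proves (4.1) and Theorem 4.1. **Q.E.D.**

**Remark 4.1** *Every sequence of meshes has non-zero subsequential limits. Choose $\alpha_n$ so that $\mathbb E\langle1,u_n\rangle^2=1$. Since $L^{-1}$ has non-negative entries, $\mathbb E\langle f,u_n\rangle^2\le\|f\|_\infty^2$. Separability of $C(\overline D)$ then gives a convergent subsequence, and $\mathbb Ev(1)^2=1$.*

## 5. Convergence to non-Gaussian limits

Put $\rho_2^*=\rho_2$, and $\rho_d^*(h)=h^{-(d-2)/d}$ for $d\ge3$.

**Theorem 5.1** *Let $d\ge2$, $h_n=2^{-n}$ and $R_n\ge1$. In each of the following cases there are $(h_n,R_n)$-meshes and parameters $\alpha_n$ such that the corresponding TV distributed functions satisfy $u_n\to v$.*

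*(i) $R_n/\rho_d^*(h_n)\to\infty$, and $v$ is the limit of some sequence of weighted TV distributions. The meshes and weights of that sequence are arbitrary, and it may be constant.*

*(ii) $d\ge3$, $R_n/\rho_d(h_n)\to\infty$, and $v(f)=\xi f(x_0)$. Here $x_0$ is the centre of $D$ and $\xi$ has density $\frac12e^{-|\xi|}$.*

A weighted TV distribution is never Gaussian. So (i) for $d=2$ and (ii) for $d\ge3$ show that the rates in Theorem 4.1 are sharp.

The construction uses blocks on which $u$ is nearly constant. A layer of small cells removes the effect of the TV penalty across the boundary of a block. A single narrow contact then restores a penalty of prescribed strength.

### 5.1. Construction of the meshes

A *block* is a dyadic cube of side $a$. Some of its faces $F$ are *marked* with fixed numbers $\beta_F>0$. We treat two arrangements together.

(I) The side $a$ is fixed, the blocks tile $D$, and every face is marked.

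(II) Here $d\ge3$ and $a\asymp h^{(d-2)/(2d)}$. There is one block $[\frac12,\frac12+a]^d$ with one marked face, and $\beta_F=1$. Pixels outside the block are not divided.

Let $\Lambda=\log(1/h)$ if $d=2$, and $\Lambda=1$ otherwise. Let $\omega\to\infty$ with $\omega\le\log(1/h)$. Choose

$$\alpha=\omega\Lambda^{1/2}a^dh^{1-d},\qquad R^d\asymp\omega^3\Lambda^2(a/h)^{d-2},\qquad r\asymp a(\omega\Lambda)^{-1/2}, \tag{5.1}$$

where $R$ and $r$ are integer powers of two. Then $h/r\to0$, $r/a\to0$, and

$$\sigma_+\to\infty,\qquad\sigma_-\asymp a^dr^2,\qquad\frac R{\omega\Lambda^{1/2}}\to\infty,\qquad\log\frac1\delta\le C\log\frac1h. \tag{5.2}$$

Moreover, $R\asymp\omega^{3/d}\rho_d^*(h)$ in (I) and $R\asymp\omega^{3/d}\rho_d(h)$ in (II). If $\omega$ grows slowly enough, then $R\le R_n$ for large $n$ in the respective parts of the theorem. We consider only large $n$.

The *core* of a block $P$ is $P^\circ=\{x\in P:\operatorname{dist}(x,\partial P)>r\}$. For a marked face $F$, take coordinates with origin at the centre of $F$ and with $x_d$ pointing into $P$. Use the same tangential coordinates on both sides of $F$. The *tower* of $F$ consists of the cubes

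$$T_j=[0,2^jh]^{d-1}\times[2^jh,2^{j+1}h],\qquad h\le2^jh\le a/8 .$$

Its last cube lies in the core. Pixels in the core and in the towers are not divided.

Let $\ell$ be the multiple of $\delta$ nearest to $\beta_Fh/(\omega\Lambda^{1/2})$. Then $\ell/\delta\to\infty$ and $\ell/h\to0$. Divide the pixel $[0,h]^d$ into the two cells

$$K_F=[0,\ell]\times[0,h]^{d-1},\qquad K_F'=[\ell,h]\times[0,h]^{d-2}\times[h/2,h]$$

and cubes of side $\delta$. Divide all remaining pixels of $P$ into cubes of side $\delta$. We call these cubes *small cells*.

The other cells of $P$ touch $\partial P$ only in the *contacts* $e_F=K_F\cap F$. Each contact is a single interface, with weight

$$w_{e_F}=\alpha\ell h^{d-2}=(1+o(1))\beta_Fa^d. \tag{5.3}$$

### 5.2. Two estimates in a block

For $\phi\in Y_\tau$, let $\phi_S$ denote its mean over a set $S$. Put

$$X_P(\phi)=a^d\phi_{P^\circ},\qquad\overline\phi=\sum_P\phi_{P^\circ}1_P .$$

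For a vector $x=(x_P)$, let $\nabla_Fx$ be its difference across $F$, oriented as $e_F$, with the value zero outside the blocks.

**Lemma 5.2** *Let $u$ have the TV distribution on the above mesh, and let $X=(X_P(u))$. For each marked face $F$,*

$$\mathbb E\big(a^d\nabla_{e_F}u-\nabla_FX\big)^2\to0 .$$

*Moreover, $\sup_{\|f\|_\infty\le1}\mathbb E\langle f,u-\overline u\rangle^2\to0$.*

**Proof.** By (3.3), it suffices to show that $a^d\nabla_{e_F}\phi-\nabla_FX(\phi)$ and $\|\phi-\overline\phi\|_1$ tend to zero uniformly over all $\phi$ with $\sum w_e^2(\nabla_e\phi)^2\le1$. Let $E(S)$ be the part of this sum that comes from interfaces meeting $S$. If there are $k$ of them, then

$$|D\phi|(S)\le\alpha^{-1}\big(kE(S)\big)^{1/2}. \tag{5.4}$$

**From a contact to the core.** The interfaces between $K_F$ and $K'_F$, and between $K_F'$ and $T_0$, have area at least $h^{d-1}/2$. Thus $|\phi_{K_F}-\phi_{T_0}|\le4/w_*$.

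The interior $O_j$ of $T_j\cup T_{j+1}$ is a dilate of a fixed connected Lipschitz domain. The BV Poincaré inequality and (5.4) give

$$|\phi_{T_j}-\phi_{T_{j+1}}|\le C(2^jh)^{1-d}|D\phi|(O_j)\le Cw_*^{-1}2^{j(1-d/2)}E(O_j)^{1/2}.$$

In the same way, the means over the last cube and over $P^\circ$ differ by at most $C/w_*$. Since $\sum_jE(O_j)\le C$ and $\sum_j2^{j(2-d)}\le C\Lambda$, we get

$$|a^d\phi_{K_F}-X_P(\phi)|\le Ca^d\Lambda^{1/2}/w_*=C/\omega. \tag{5.5}$$

**The $L^1$ estimate.** The Poincaré inequality on the core gives $\int_{P^\circ}|\phi-\phi_{P^\circ}|\le C\sigma_+^{-1/2}$.

Divide $P$ into cubes of side $r$. Each such cube outside the core lies in a cube of side $2r$, inside $P$, that also contains one of the cubes of the core. These larger cubes have bounded overlap. Their interiors cover a set $S$ that meets at most $Ca^{d-1}r\delta^{-d}$ interfaces. Applying the Poincaré inequality on each of them, we obtain

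$$\int_P|\phi-\phi_{P^\circ}|\le C\sigma_+^{-1/2}+Cr|D\phi|(S)\le C\sigma_+^{-1/2}+C\Big(\frac{a^{d-1}r^3}{\sigma_-}\Big)^{1/2}.$$

By (5.2), the last term is $O((r/a)^{1/2})$. Together with (5.5), this proves the lemma in arrangement (I).

**The outside of the block in (II).** Every point of $D\setminus P$ can be joined to $\partial D$ by a segment parallel to the first axis that avoids $P$. Hence

$$\int_{D\setminus P}|\phi|\le|D\phi|(\mathbb R^d\setminus P)\le C\sigma_+^{-1/2}\to0 .$$

Reflect the tower in $F$, and continue it until its side is $1/8$. The mean of $\phi$ over its last cube has modulus at most $C\sigma_+^{-1/2}\le C/w_*$. The argument for (5.5) now bounds $|\phi|$ by $C/w_*$ on the pixel across $e_F$. As $a^d/w_*=1/\omega$, the proof is complete. **Q.E.D.**

**Lemma 5.3** *For each block $P$ there is $\theta_P\in Y_\tau$ that vanishes outside $P$, equals one on the cells of $P$ that are not small, and satisfies*

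$$a^{-2d}\sum_{e\text{ not a contact}}\kappa_e(\nabla_e\theta_P)^2\to0. \tag{5.6}$$

**Proof.** We measure distances in the maximum norm. Away from the contacts, define

$$\zeta(x)=\min\big(r,\min_F\operatorname{dist}(x,e_F)\big),\qquad\theta(x)=\min\Big(1,\frac{2\operatorname{dist}(x,\mathbb R^d\setminus P)}{\zeta(x)}\Big),$$

where $F$ runs over the marked faces of $P$. Then $|\nabla\theta|\le C/\zeta$. Also $\theta=1$ on the core, on the towers and on the cells $K_F$, $K_F'$. On each cell, let $\theta_P$ be the value of $\theta$ at its centre.

Every interface contributing to (5.6) borders a small cell $K$ of $P$. The jump across it is at most the oscillation of $\theta$ on the concentric cube of side $3\delta$. It is therefore at most $C\delta/\max(\zeta(x),\delta)$ for any $x\in K$. By (3.4), $\sum_{e\subset\partial K}\kappa_e\le C\alpha^2\delta^{2d-2}$. So the sum in (5.6) is at most

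$$C\sigma_-\int_S\max(\zeta,\delta)^{-2}dx,$$

where $S$ is now the union of the small cells of $P$.

The part of $S$ where $\zeta=r$ contributes at most $Ca^{d-1}/r$ to the integral. For $\delta\le y\le r$, the part of $S$ within distance $y$ of $e_F$ has measure at most $Cy^2(y+h)^{d-2}$. This is immediate for $y\ge h$. For $y<h$, the points directly above $e_F$ belong to $K_F$, so only a neighbourhood of the relative boundary of $e_F$ remains.

Sum over dyadic values of $y$ and use (5.2). The left side of (5.6) is then at most

$$Ca^{-2d}\sigma_-\Big(\frac{a^{d-1}}r+h^{d-2}\log\frac1\delta\Big)\le C\,\frac ra+C\Big(\frac ha\Big)^{d-2}\frac{\log(1/h)}{\omega\Lambda}\to0 .$$

**Q.E.D.**

### 5.3. Identification of the limit

**Proof of Theorem 5.1.** Put $W(x)=\sum_F\beta_F|\nabla_Fx|$. We first show that $X$ converges i.d. to the law with density proportional to $e^{-W}$.

By (3.3) and (5.3), the variables $a^d\nabla_{e_F}u$ are bounded in $L^2$. Lemma 5.2 then shows that $X$ is bounded in $L^2$. Let $\nu$ be a subsequential limit of its law.

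Fix a vector $y$ and put $\phi=a^{-d}\sum_Py_P\theta_P$, so that $X(u+\phi)=X+y$. Use Lemma 5.2 and (5.3) on the contacts, and Lemmas 3.2 and 5.3 on all other interfaces. This gives

$$V(u+\phi)-V(u)-\big(W(X+y)-W(X)\big)\to0\qquad\text{i.p.}$$

For a continuous compactly supported $g\ge0$, a change of variables gives

$$\mathbb Eg(X)=\mathbb E\big[g(X+y)e^{V(u)-V(u+\phi)}\big].$$

By Fatou's lemma for convergence i.d.,

$$\int g\,d\nu\ge\int g(x+y)e^{W(x)-W(x+y)}\nu(dx).$$

Thus the Radon measure $e^W\nu$ dominates each of its translates. Using both $y$ and $-y$ shows that it is translation invariant. It is therefore a multiple of Lebesgue measure, as claimed.

**Part (ii).** In arrangement (II) we have $X\to\xi$ i.d. The block shrinks to $x_0$, so Lemma 5.2 gives $\langle f,u_n\rangle\to\xi f(x_0)$ i.d.

**Part (i).** We use the distance

$$\mathrm d(u,u')=\sum_{k\ge1}2^{-k}\sup_{\|f\|_\infty\le k}\big|\mathbb Ee^{i\langle f,u\rangle}-\mathbb Ee^{i\langle f,u'\rangle}\big| .$$

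First let $v$ have a weighted TV distribution on the uniform dyadic grid of side $a$, with weights $w_F$. Use arrangement (I) with $\beta_F=a^{-d}w_F$. The cell values of $\overline u_n$ then converge i.d. to those of $v$. By Lemma 5.2, $\mathrm d(u_n,v)\to0$.

Next, every weighted TV distribution is a $\mathrm d$-limit of such grid distributions. To see this, move the corners of its cells to dyadic rational points by increasing homeomorphisms of the coordinate axes, keeping the weights and cell values. If these maps are close to the identity, the expected $L^1$ change of the function is small.

Take a uniform dyadic grid that refines the new partition. Share each weight $w_e$ equally among the grid faces in $e$, and give weight $M$ to all grid faces inside cells. Use as coordinates the value on one reference pixel in each cell, together with $M$ times the differences from that value within the cell. Dominated convergence shows that, as $M\to\infty$, the reference values converge to the original distribution and the unscaled differences tend to zero.

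Finally, let $v_k\to v$, where each $v_k$ has a weighted TV distribution. Choose grid distributions $v_k'$ with $\mathrm d(v_k,v_k')\le1/k$. At level $n$, use the construction for $v'_{k(n)}$, where $k(n)\to\infty$ slowly enough that $R\le R_n$ and $\mathrm d(u_n,v'_{k(n)})\to0$. Then $u_n\to v$. **Q.E.D.**

All corners in these meshes are dyadic rational. The spaces can therefore be made nested by passing to a subsequence.

## 6. Convergence of MAP and CM estimates

**Corollary 6.1** *Let $u_n$ have TV distributions on $(h_n,R_n)$-meshes, with $h_n\to0$ and $u_n\to v$. Fix $A$ and $m$ in (1.1).*

*(i) All MAP estimates satisfy $\mathrm{TV}(u_n^{\mathrm{MAP}})\le Ch_n^{d/2}$.*

*(ii) For every $f\in C(\overline D)$, with $Av=(v(A_j))_{j=1}^N$,*

$$\lim_{n\to\infty}\langle f,u_n^{\mathrm{CM}}\rangle=\frac{\mathbb E\big[v(f)\,e^{-|Av-m|^2/2}\big]}{\mathbb E\,e^{-|Av-m|^2/2}} .$$

*Under the assumptions of Theorem 4.1, this limit is linear in $m$.*

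**Proof.** Comparison with the zero function gives $\alpha_n\mathrm{TV}(u_n^{\mathrm{MAP}})\le|m|^2/2$. So (i) follows from Lemma 3.3.

The vectors $(\langle f,u_n\rangle,Au_n)$ converge i.d. by the Cramér–Wold theorem, and they are bounded in $L^2$. The likelihood is bounded, continuous and positive, so we may pass to the limit in Bayes' formula. For centred Gaussian $v$, the result is linear in $m$. **Q.E.D.**

**Discussion.** The two phenomena found in [11] behave differently under local refinement. The collapse of the MAP estimates persists on all the meshes considered. The Gaussian limit persists only up to the threshold (1.3). In the plane, any growth beyond it allows the CM estimates to converge weakly to the piecewise constant CM estimate of a prescribed coarse TV prior, for all $A$ and $m$ at once.

The edges of these limits lie where the mesh puts them. The examples use thin cells and abrupt changes of cell size, and we do not claim sharpness within shape-regular meshes. Nor do we claim that the $u_n$ are linear images of $v$, which is the second requirement of discretization invariance in [11]. We have not described the limits in the critical range $R\asymp\rho_d(h)$, or decided whether $\rho_d^*$ can be lowered in Theorem 5.1(i) when $d\ge3$.

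## References

[1] Bartels S, Tovey R and Wassmer F 2021 Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. arXiv:2106.13561.

[2] Barthe F and Klartag B 2019 Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823.

[3] Biskup M and Spohn H 2011 Scaling limit for a class of gradient fields with nonconvex potentials. *Ann. Probab.* **39** 224–251.

[4] Borell C 1974 Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

[5] Brydges D and Spencer T 2012 Fluctuation estimates for sub-quadratic gradient field actions. *J. Math. Phys.* **53** 095216.

[6] Buchholz S, Cotar C and Schweiger F 2026 Gradient Gibbs measures with non-convex potentials and the universality class of the Gaussian Free Field. arXiv:2608.14526.

[7] Camar-Eddine M and Seppecher P 2002 Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.* **12** 1153–1176.

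[8] Cordero-Erausquin D, Fradelizi M and Maurey B 2004 The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

[9] Jacumin T and Langer A 2024 An adaptive finite difference method for total variation minimization. arXiv:2410.13608.

[10] Lassas M, Saksman E and Siltanen S 2009 Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Probl. Imaging* **3** 87–122.

[11] Lassas M and Siltanen S 2004 Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* **20** 1537–1563.

[12] Markkanen M, Roininen L, Huttunen J M J and Lasanen S 2016 Cauchy difference priors for edge-preserving Bayesian inversion with an application to X-ray tomography. arXiv:1603.06135.

[13] Naddaf A and Spencer T 1997 On homogenization and scaling limit of some gradient perturbations of a massless free field. *Comm. Math. Phys.* **183** 55–84.

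[14] Nayar P and Tkocz T 2018 On a convexity property of sections of the cross-polytope. arXiv:1810.02038.

[15] Piccinini L C and Spagnolo S 1972 On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa* **26** 391–402.

[16] Prékopa A 1973 On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.
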